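\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Successive Omniscience with Unequal Packet Probabilities and Logarithmically Many Packets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In successive local and successive global omniscience (SLO and SGO), $n$ users exchange $k$ packets in rounds, one round for each of $\ell$ nested groups. Heidarzadeh and Sprintson described the optimal rates when every user holds every packet with the same probability, $n$ is fixed, and $k\to\infty$. Their description of SGO can fail unless $k$ is exponential in $n$. We let each user hold packets independently with its own probability in $[\alpha,\beta]\subset(0,1)$, and assume only that $k\geq C\beta\alpha^{-3}(1-\beta)^{-3}\ln(n/\delta)$ for an absolute constant $C$. With probability at least $1-\delta$, and for all nested groups of at least two users simultaneously, we determine every feasible vector of sum-rates in both problems. This gives exact formulas for the optimum, with fractional or integer rates. For fixed $\alpha\leq\beta$ below an absolute constant and $n\to\infty$, the bound on $k$ is best possible for this simultaneous characterization, up to an absolute factor.
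\end{abstract}

\section{Introduction}
In \emph{cooperative data exchange} (CDE) \cite{RSS}, each of $n$ users starts with some of $k$ packets, and the users broadcast to one another until everyone knows all of them. The least total rate that achieves this is the value of a linear program with exponentially many constraints. When the packets are placed at random, far fewer constraints matter. Courtade and Wesel \cite{CW} found the optimum in closed form for a fixed number of statistically identical users as $k\to\infty$.

Two-round versions of CDE, in which a subgroup is served first, were introduced in \cite{Chan16} and \cite{HS16}. Heidarzadeh and Sprintson \cite{HS17} extended them to $\ell$ nested groups, under the names \emph{successive local omniscience} (SLO) and \emph{successive global omniscience} (SGO). Their main results \cite[Theorems 3 and 4]{HS17} give optimal rates through systems of linear equations, again for identical users, fixed $n$, and $k\to\infty$. The proofs in \cite{HS16,HS17} cover $\ell=2$. Li and Gastpar \cite{LG} later solved SLO with unsplit packets in polynomial time on arbitrary instances, and Ding, Sadeghi and Rakotoarivelo \cite{DSR} showed how to choose groups whose local omniscience does not increase the total rate.

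SGO has an additional difficulty, since the users outside the current group act as helpers. Csisz\'ar and Narayan \cite{CN} obtained a lower bound on the omniscience rate from each partition of the users. The best such bound is tight without helpers, but can be loose with them \cite{Chan08,CZ}. Pathegama and Bhattacharya \cite{PB} showed that it is tight for all sources exactly when the number of target users is $2$, $n-2$, $n-1$, or $n$. For the case without helpers, sources whose best partition consists of singletons were studied in \cite{MKS}. A related simplification of partition conditions occurs for tree packing in random graphs \cite{GPS}.

\subsection{Our Contributions}
Our main result, Theorem~\ref{thm:main}, solves SLO and SGO with high probability when the users hold packets independently with arbitrary probabilities in $[\alpha,\beta]\subset(0,1)$, and $k$ is at least a constant $C(\alpha,\beta)$ times $\ln n$. It determines all feasible sum-rates, for all choices of groups at once, and it covers integer rates. In comparison, the equations of \cite{HS17} for SGO assume equal probabilities and can require exponentially many packets. We show that the only partitions that matter are those with at most one non-singleton block, however many helpers and rounds there are.

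Theorem~\ref{thm:sharp} shows that, for small fixed probabilities, this simultaneous characterization needs the stated number of packets up to an absolute factor. Theorem~\ref{thm:closed} gives closed forms for fixed $n$ and $k\to\infty$. For equal probabilities it recovers the sum-rates of \cite{HS17}, with a proof for every $\ell$.

\section{Problem Setup}
Let $N$ be the set of $n$ users. User $i$ holds a set $X_i$ of packets, and $X=\bigcup_i X_i$ has size $k$. The groups are $N_1\subsetneq\dots\subsetneq N_\ell=N$, with $n_l=|N_l|$. As in \cite{HS17}, we always assume $n_1\geq2$. Put $N_0=\emptyset$, and let $\lambda(i)$ be the least $l$ with $i\in N_l$. Write $X^{(l)}=\bigcup_{i\in N_l}X_i$, $\overline X_i^{(l)}=X^{(l)}\setminus X_i$, and $\overline X_i=X\setminus X_i$. Define
\[
h(T)=\Big|\bigcup_{i\in T}X_i\Big|,\qquad h(U|T)=h(U\cup T)-h(T).
\]
The function $h$ is nondecreasing and submodular. We abbreviate $\{i\}$, $T\cup\{i\}$ and $T\setminus\{i\}$ to $i$, $T+i$ and $T-i$. For a vector $r$, we write $r_T=\sum_{i\in T}r_i$.

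User $i$ transmits at rate $r_i^{(l)}\geq0$ in round $l$. Let $\bar r^{(l)}=r^{(1)}+\dots+r^{(l)}$ and $R_l=\bar r^{(l)}_N$. In SLO, only the users in $N_l$ transmit in round $l$, after which they must know $X^{(l)}$. In SGO, anyone may transmit, and the users in $N_l$ must know $X$ after round $l$. We use the cut-set formulations of \cite[Theorems 1 and 2]{HS17}:
\begin{align}
\text{SLO:}\quad&\bar r^{(l)}_{N_l\setminus T}\geq h(N_l)-h(T),\quad r^{(l)}_{N\setminus N_l}=0,
&&\emptyset\neq T\subseteq N_l,\ 1\leq l\leq\ell;\label{eq:cutL}\\
\text{SGO:}\quad&\bar r^{(l)}_{N\setminus T}\geq k-h(T),
&&\emptyset\neq T\subseteq N,\ l=\min_{i\in T}\lambda(i).\label{eq:cutG}
\end{align}
A vector $R=(R_1,\dots,R_\ell)$ is \emph{feasible} if it arises from rates satisfying the relevant constraints. Each problem asks for the lexicographically least feasible vector $R^*$. The optimal sum-rate of round $l$ is then $R_l^*-R_{l-1}^*$, where $R_0^*=0$.

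The solutions are expressed through
\[
F_l(S)=\sum_{i\in S}\big|\overline X_i^{(l)}\big|+\Big|\bigcap_{i\in N_l\setminus S}\overline X_i^{(l)}\Big|\quad(S\subsetneq N_l),
\qquad
G(L)=\max_{j\in L}F_\ell(L-j)\quad(\emptyset\neq L\subseteq N).
\]
The maximization defining $G(N_l)$ already occurs in \cite[Theorem 4]{HS17}.

\section{Centered Problem Instances}
We first solve both problems under a deterministic condition that does not depend on the groups.

\begin{definition}
Let $\emptyset\neq M\subseteq N$ and $r\in\mathbb R_{\geq0}^M$, and put $g(T)=h(T)-r_T$. A set $T\subseteq M$ is \emph{anchored} if
\begin{itemize}
\item[(A1)] $g(T)\leq g(T')$ whenever $T\subseteq T'\subseteq M$, and
\item[(A2)] $g(T)<g(a)$ for some $a\in T$.
\end{itemize}
The instance is \emph{centered} if, for every such $M$ and $r$, some user of $M$ belongs to all anchored sets.
\end{definition}

\begin{theorem}\label{thm:SLO}
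For a centered instance, $R$ is feasible for SLO if and only if
\begin{equation}\label{eq:regL}
R_l\geq C_l\triangleq\max_{\emptyset\neq S\subsetneq N_l}\frac{F_l(S)}{|S|}\quad(1\leq l\leq\ell),
\qquad R_l-R_{l-1}\geq\big|X^{(l)}\setminus X^{(l-1)}\big|\quad(1<l\leq\ell).
\end{equation}
Consequently,
\begin{equation}\label{eq:optL}
R_1^*=C_1,\qquad R_l^*=\max\big\{C_l,\ R_{l-1}^*+|X^{(l)}\setminus X^{(l-1)}|\big\}.
\end{equation}
Every feasible integer vector $R$ is attained by integer rates.
\end{theorem}

\begin{IEEEproof}
Put $d_l=h(N_l)-R_l$. For a vector $\bar r^{(l)}$ supported on $N_l$ with sum $R_l$, the inequalities in \eqref{eq:cutL} read
\begin{equation}\label{eq:upL}
\bar r_T^{(l)}\leq h(T)-d_l,\qquad\emptyset\neq T\subseteq N_l.
\end{equation}
For $S\subsetneq N_l$, the right sides for $N_l\setminus S$ and for the singletons of $S$ add up to $(|S|+1)R_l-F_l(S)$. This must be at least $R_l$, so $R_l\geq C_l$. Taking $T=N_{l-1}$ gives $R_{l-1}\leq h(N_{l-1})-d_l$. This says $d_l\leq d_{l-1}$, which is the second condition in \eqref{eq:regL}.

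Conversely, assume \eqref{eq:regL}. We construct $\bar r^{(l)}$ inductively from $\bar r^{(0)}=0$. The choice $S=\{i\}$ shows that $d_l\leq h(i)$ for all $i\in N_l$. Hence $\bar r^{(l-1)}$ satisfies \eqref{eq:upL} on sets disjoint from $N_{l-1}$. It does so on the other sets because $d_l\leq d_{l-1}$. As in the usual greedy algorithm (see \cite{MPRGR}), raise its coordinates in $N_l$ one at a time, each as far as \eqref{eq:upL} permits. Call the result $r$. Then $g(T)=h(T)-r_T\geq d_l$ for nonempty $T\subseteq N_l$, and each user $a\in N_l$ lies in a set $T_a$ with $g(T_a)=d_l$.

If $g(a)>d_l$, then $T_a$ is anchored in $M=N_l$. All these sets have a common user, so submodularity gives $g(T)=d_l$ for their union $T$. If there is no such $a$, let $T$ be any singleton. In either case \eqref{eq:upL} is tight for $T$ and for every singleton of $S=N_l\setminus T$. Therefore $r_{N_l}=(|S|+1)R_l-F_l(S)\geq R_l$. The reverse inequality is part of \eqref{eq:upL}, so we may take $\bar r^{(l)}=r$. Every step preserves integrality.
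\end{IEEEproof}

\begin{theorem}\label{thm:SGO}
For a centered instance, $R$ is feasible for SGO if and only if $R_1\leq\dots\leq R_\ell$ and
\begin{equation}\label{eq:regG}
\sum_{i\in L}R_{\lambda(i)}\geq R_1+G(L),\qquad\emptyset\neq L\subseteq N.
\end{equation}
Consequently,
\begin{equation}\label{eq:optG}
R_1^*=\max_{\substack{L\subseteq N_1\\|L|\geq2}}\frac{G(L)}{|L|-1},\qquad
R_l^*=\max\Bigg\{R_{l-1}^*,\ \max_{\substack{L\subseteq N_l\\L\not\subseteq N_{l-1}}}
\frac{G(L)+R_1^*-\sum_{i\in L\cap N_{l-1}}R^*_{\lambda(i)}}{|L\setminus N_{l-1}|}\Bigg\}.
\end{equation}
Every feasible integer vector $R$ is attained by integer rates.
\end{theorem}

\begin{IEEEproof}
Feasible vectors are nondecreasing, so fix a nondecreasing $R$. Define
\begin{equation}\label{eq:bu}
c_i=k-R_{\lambda(i)},\qquad c(T)=\max_{i\in T}c_i,\qquad b(T)=h(T)-c(T),\qquad u_i=h(i)-c_i,
\end{equation}
with $b(\emptyset)=0$. We begin with two observations that hold for every instance.

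First, $R$ is feasible if and only if some $r\geq0$ satisfies
\begin{equation}\label{eq:first}
r_N=R_1,\qquad r_T\leq b(T)\quad(T\subseteq N).
\end{equation}
Indeed, \eqref{eq:cutG} reads $\bar r_T^{(l)}\leq b(T)$, which implies \eqref{eq:first} for $r=r^{(1)}$. Conversely, use $r$ in the first round, and assign all later transmissions to one user of $N_1$. A set $T$ with $l>1$ in \eqref{eq:cutG} does not contain that user, so $\bar r_T^{(l)}=r_T$.

Second, \eqref{eq:regG} is equivalent to
\begin{equation}\label{eq:star}
u_{N\setminus T}+b(T)\geq R_1\qquad(T\subseteq N).
\end{equation}
To see this, match each pair $j\in L$ with the pair $j\in T=(N\setminus L)+j$. Then
\begin{equation}\label{eq:match}
u_{N\setminus T}+h(T)-c_j=\sum_{i\in L}R_{\lambda(i)}-F_\ell(L-j).
\end{equation}
The case $T=\emptyset$ of \eqref{eq:star} is the same as the case $|T|=1$. Since \eqref{eq:first} implies \eqref{eq:star}, condition \eqref{eq:regG} is necessary.

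Now assume \eqref{eq:star}. Start with $r=u$ and, for each user $i$ in turn, set
\begin{equation}\label{eq:rates}
r_i\leftarrow\max_{T\subseteq N-i}\big\{R_1-b(T)-r_{N\setminus(T+i)}\big\}.
\end{equation}
This lowers $r_i$ as far as possible while preserving all the inequalities $r_{N\setminus T}+b(T)\geq R_1$. It makes the inequality of some $T_i\not\ni i$ tight, and later steps keep it tight. Since $n_1\geq2$, the set $N-i$ meets $N_1$, and its inequality gives $r_i\geq k-h(N-i)\geq0$. The inequality of $\emptyset$ gives $\Delta\triangleq r_N-R_1\geq0$. The preserved inequalities now read $r_T\leq b(T)+\Delta$, so it remains to show that $\Delta=0$.

Suppose $\Delta>0$. Then each $T_i$ is nonempty. With $g(T)=h(T)-r_T$, we have $g(T)\geq c(T)-\Delta$ for nonempty $T$, with equality at $T_i$. As $c(\cdot)$ is nondecreasing, $T_i$ satisfies (A1). If $a\in T_i$ has $c_a=c(T_i)$, then $r_a\leq u_a$ gives $g(a)\geq c_a>g(T_i)$, which is (A2). Thus all the $T_i$ are anchored. They have no common user because $i\notin T_i$, a contradiction. Hence $r$ satisfies \eqref{eq:first}, and it is integral if $R$ is.

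Finally, the inequalities with $L\not\subseteq N_l$ can always be met by making $R_{l+1},\dots,R_\ell$ large. Minimizing $R_l$ subject to the others gives \eqref{eq:optG}.
\end{IEEEproof}

If the rates are required to be integers, it follows that the optimum is obtained by rounding up at each step of \eqref{eq:optL} or \eqref{eq:optG}.

\section{Random Packet Distribution}
Let $0<\alpha\leq p_i\leq\beta<1$ for all $i\in N$. The packets are placed independently of one another. Each packet goes to user $i$ with probability $p_i$, independently over the users, conditioned on reaching at least one user. The setting of \cite{HS17} is $\alpha=\beta=p$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $n\geq2$ and $0<\delta<1$, a random instance with
\begin{equation}\label{eq:k}
k\geq\frac{C\beta}{\alpha^3(1-\beta)^3}\ln\frac n\delta
\end{equation}
is centered with probability at least $1-\delta$. On this event, for every $\ell$ and every choice of nested groups, the feasible vectors of SLO and SGO are exactly those of Theorems~\ref{thm:SLO} and~\ref{thm:SGO}, and the optima are \eqref{eq:optL} and \eqref{eq:optG}.
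\end{theorem}

The groups may therefore be chosen after the instance is seen. For a common probability $p\leq1/2$, condition \eqref{eq:k} asks for $O(p^{-2}\ln(n/\delta))$ packets. The next result shows that the factor $\beta\alpha^{-3}\ln n$ cannot be reduced by more than a constant.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $p_0>0$ with the following property. Fix $0<\alpha\leq\beta\leq p_0$, and let $p_i=\alpha$ for two users and $p_i=\beta$ for the others. For some $k=k(n)\geq\beta\ln n/(15\alpha^3)$, with probability tending to $1$ as $n\to\infty$, there exist nested groups and a nondecreasing vector $R$ that satisfies \eqref{eq:regG} but is infeasible for SGO.
\end{theorem}

The groups in Theorem~\ref{thm:sharp} depend on the instance. It leaves open whether \eqref{eq:optG} holds with fewer packets for groups fixed in advance. We have not optimized $C$ or the power of $1-\beta$.

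For fixed $n$, the maxima over subsets reduce to sorting.

\begin{theorem}\label{thm:closed}
Fix $n$ and the probabilities $p_i$. The following hold with probability tending to $1$ as $k\to\infty$.
\begin{itemize}
\item[(a)] The maximum defining $C_l$ is attained at an initial segment of $N_l$, ordered by increasing $|X_i|$. In \eqref{eq:optG} it suffices to consider the sets $L=A\cup B\cup\{j\}$ with $j\in N_l$. Here $A$ is an initial segment of $N_{l-1}$, ordered by decreasing $(k-R^*_{\lambda(i)})/|X_i|$, and $B$ is an initial segment of $N_l\setminus N_{l-1}$, ordered by increasing $|X_i|$. Either segment may be empty.
\item[(b)] If all $p_i$ are equal, then
\begin{align}
\text{SLO:}\quad&R_l^*=\frac1{n_1-1}\sum_{i\in N_1}\big|\overline X_i^{(1)}\big|+\big|X^{(l)}\setminus X^{(1)}\big|,\label{eq:eqL}\\
\text{SGO:}\quad&R_1^*=\frac{G(N_1)}{n_1-1},\qquad R_l^*=\frac{G(N_l)-G(N_{l-1})}{n_l-n_{l-1}}\quad(l>1).\label{eq:eqG}
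\end{align}
\end{itemize}
\end{theorem}

The values \eqref{eq:eqL} and \eqref{eq:eqG} are those produced by the linear systems in \cite[Theorems 3 and 4]{HS17}. Formula \eqref{eq:eqG} does not extend to the range of Theorem~\ref{thm:main}. To see this, fix a common $p$, take $n_1=3$ and $\ell=2$, and let $k\to\infty$ with $k(1-p)^n\to0$. With probability tending to $1$, every packet has a holder outside $N_1$, and the three numbers $|\overline X_i|$, $i\in N_1$, are distinct. Then $G(N_1)/2$ is the average of the two largest. This is less than the number of packets that one user of $N_1$ lacks, so it is infeasible. Thus \eqref{eq:eqG} can require exponentially many packets, while \eqref{eq:optG} holds with logarithmically many.

\section{Proofs}
Theorem~\ref{thm:main} follows from a concentration estimate (Lemma~\ref{lem:conc}) and a deterministic argument (Lemma~\ref{lem:cent}). We prove these first, and then Theorems~\ref{thm:sharp} and~\ref{thm:closed}. Put
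\[
Q(V)=\prod_{i\in V}(1-p_i),\quad K=\frac{k}{1-Q(N)},\quad\gamma=1-\beta,\quad
\sigma=5+2\ln\frac1\gamma,\quad\tau=\sigma+1,\quad\epsilon=\frac{\gamma}{100\tau^2}.
\]
Then $K\geq k$ and $\tau\geq6$. With $y=\ln(1/\gamma)\geq0$, the bounds $(6+2y)e^{-y}\leq6$ and $(6+2y)^4e^{-y}\leq1600$ give $\tau e^{-\sigma}\leq\gamma/20$ and $\gamma\tau^4\leq1600$. Call an instance \emph{regular} if, for all $i\in N$ and $V\subseteq N-i$,
\begin{equation}\label{eq:reg}
|h(i)-Kp_i|\leq\epsilon Kp_i,\qquad\big|h(i|V)-Q(V)h(i)\big|\leq\epsilon\alpha|V|h(i).
\end{equation}
The tolerance grows with $|V|$, which pays for the union bound over large sets.

\begin{lemma}\label{lem:conc}
Under \eqref{eq:k} with $C=5\cdot10^8$, the instance is regular with probability at least $1-\delta$.
\end{lemma}

\begin{IEEEproof}
Let $\Lambda=\epsilon^2\alpha^3k/(6\beta)$, so that $\Lambda\geq5\ln(n/\delta)$. The variable $h(i)$ is binomial with mean $Kp_i$. By the Chernoff bound, the first inequality in \eqref{eq:reg} fails with probability at most $2e^{-\epsilon^2Kp_i/3}\leq2e^{-\Lambda}$.

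Condition on a set $X_i$ for which it holds, so that $h(i)\geq k\alpha/2$. The packets of $X_i$ are held by the other users independently. For $V\neq\emptyset$, the variable $h(i|V)$ is therefore binomial with mean $Q(V)h(i)$ and variance at most $\beta|V|h(i)$. By Bernstein's inequality, the second inequality in \eqref{eq:reg} fails with probability at most
\[
2\exp\Big(-\frac{\epsilon^2\alpha^2|V|h(i)}{3\beta}\Big)\leq2e^{-|V|\Lambda}.
\]
The total failure probability is at most $2ne^{-\Lambda}+2n\sum_{t\geq1}(ne^{-\Lambda})^t\leq6n^2e^{-\Lambda}\leq\delta$.
\end{IEEEproof}

\begin{lemma}\label{lem:cent}
Every regular instance is centered.
\end{lemma}

\begin{IEEEproof}
Order the users arbitrarily, and write $U_j$ for the members of a set $U$ that precede $j$. We use repeatedly that
\begin{equation}\label{eq:tel}
\sum_{j\in U}p_jQ(U_j)=1-Q(U),\qquad Q(U)\leq e^{-p_U},\qquad\alpha|U|\leq p_U.
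\end{equation}
Call $W$ \emph{heavy} if $p_W\geq\sigma$. A heavy set contains a set $V$ with $\sigma\leq p_V\leq\tau$. Applying \eqref{eq:reg} to $V$ and to the sets $V_j$ gives, for heavy $W$ and $i\notin W$,
\begin{align}
h(i|W)&\leq h(i|V)\leq(e^{-\sigma}+\epsilon\tau)h(i)\leq0.06\,\gamma h(i)/\tau,\label{eq:H1}\\
h(W)&\geq\sum_{j\in V}h(j|V_j)\geq K\big[(1-\epsilon)(1-e^{-\sigma})-2\epsilon\tau^2\big]\geq(1-0.05\gamma)K.\label{eq:H2}
\end{align}

Fix $M$ and $r\geq0$, and suppose that every user of $M$ is omitted by some anchored set. Let $\rho=\max_{i\in M}r_i/h(i)$, attained at $i^*$. For an anchored set $T$, take $a$ as in (A2), and put $U=T-a$ and $s=p_U>0$. Condition (A2) gives
\[
\sum_{j\in U}h(j|U_j+a)=h(U|a)<r_U\leq\rho\sum_{j\in U}h(j).
\]
Since $\alpha|U_j+a|\leq s$, regularity yields
\begin{equation}\label{eq:key}
(1-p_a)\sum_{j\in U}h(j)Q(U_j)<(\rho+\epsilon s)\sum_{j\in U}h(j).
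\end{equation}

\emph{Step 1: $\rho$ is small.} Choose an anchored $T$ that omits $i^*$. By (A1) and \eqref{eq:reg},
\[
\rho\leq h(i^*|T)/h(i^*)\leq(1-p_a)Q(U)+2\epsilon s.
\]
Substituting into \eqref{eq:key} gives
\[
\gamma\sum_{j\in U}h(j)\big(Q(U_j)-Q(U)\big)<3\epsilon s\sum_{j\in U}h(j).
\]
All terms on the left are nonnegative. Thus \eqref{eq:reg} and \eqref{eq:tel} imply $\gamma(1-(1+s)e^{-s})<4\epsilon s^2$. From $e^s\geq1+s+s^2/2$ we have $1-(1+s)e^{-s}\geq s^2/(2(1+s)^2)$. Hence $(1+s)^2>\gamma/(8\epsilon)>\tau^2$, and $T$ is heavy. Now \eqref{eq:H1} gives $\rho\leq0.06\gamma/\tau$.

\emph{Step 2: every anchored set is heavy.} For any anchored $T$, combining \eqref{eq:key} with \eqref{eq:reg}, \eqref{eq:tel} and $1-e^{-s}\geq s/(1+s)$ gives $\gamma/(1+s)<2(\rho+\epsilon s)$. If $s<\sigma$, the left side exceeds $\gamma/\tau$ and the right side is at most $0.14\gamma/\tau$. Hence $s\geq\sigma$.

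\emph{Step 3: a minimal heavy set.} Every anchored $T$ satisfies $g(T)<g(a)\leq(1+\epsilon)\beta K$. By Step 2, we can choose an inclusion-minimal set $W\subseteq M$ that is heavy and satisfies $g(W)<(1+\epsilon)\beta K$. Since $W\neq\emptyset$, some anchored $T$ does not contain $W$. Submodularity and (A1) give
\[
g(W\cap T)\leq g(W)+g(T)-g(W\cup T)\leq g(W).
\]
By minimality, $W\cap T$ is not heavy. Therefore $r_{W\cap T}\leq\rho(1+\epsilon)K\sigma\leq0.07\gamma K$. Also, (A1) and \eqref{eq:H2} give
\[
r_{W\setminus T}\leq h(W\cup T)-h(T)\leq K-h(T)\leq0.05\gamma K.
\]
Applying \eqref{eq:H2} to $W$, we obtain $g(W)\geq(1-0.17\gamma)K>(1+\epsilon)\beta K$. This contradicts the choice of $W$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:sharp}]
Let $v,w$ be the two designated users, and call the others \emph{ordinary}. Put $x=\alpha/\beta$ and
\[
\phi(y)=(1+y)\ln(1+y)-y=y^2\int_0^1\frac{1-z}{1+zy}\,dz.
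\]
The integral shows that $\phi(4x)\leq8x^2$ and $\phi(5x)\leq\frac{25}{16}\phi(4x)$. Set
\[
k=\Big\lceil\frac{\ln n}{1.8\,\alpha\beta\,\phi(4x)}\Big\rceil\geq\frac{\beta\ln n}{15\alpha^3},
\qquad\nu=k\alpha\beta,\qquad\mu=k\alpha^2=x\nu.
\]
Since $kQ(N)\to0$, we may ignore the conditioning that every packet has a holder. Let $\omega_v$ be the maximum of $|X_i\cap X_v|$ over ordinary $i$, attained at $a_v$. Define $\omega_w$ and $a_w$ likewise. Fix an integer $t$ with $(1-\beta)^t\leq\beta/20$. If $p_0$ is small enough, the following hold with probability tending to $1$.
\begin{itemize}
\item[(E1)] All users have $h(i)\leq1.01k\beta$, ordinary users have $h(i)\geq0.99k\beta$, and $|X_i\cap X_j|\leq0.01k\beta$ for $i\neq j$.
\item[(E2)] Every packet has at least $\beta n/2$ holders, and $k-h(T)<t$ whenever $|T|>\beta n/10$.
\item[(E3)] $|X_v\cap X_w|\leq1.5\mu$, $\ \omega_v,\omega_w\geq\nu+5\mu$, and $|X_i\cap(X_v\cup X_w)|\leq2\nu+8\mu$ for ordinary $i$.
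\end{itemize}
Each bound in (E1) fails with probability $e^{-\Omega(k\beta)}$, with an absolute implied constant, and $k\beta\geq\ln n/(15p_0)$. A union bound proves (E1). For (E2), count the holders of each packet, and the users missing all of each set of $t$ packets. These are at most $k+k^t$ counts, and each violates its bound with probability exponentially small in $n$.

For (E3), condition on $X_v$ and $X_w$. We may assume that they have sizes $(1+o(1))k\alpha$ and share $(1+o(1))\mu$ packets. For fixed $0<y\leq5$, a $\mathrm{Bin}(m,\beta)$ variable exceeds $(1+y+o(1))\beta m$ with probability $e^{-(D+o(1))m}$, where $D$ is the binary relative entropy of $(1+y)\beta$ with respect to $\beta$. Comparing second derivatives gives $\beta\phi(y)\leq D\leq\beta\phi(y)/(1-6\beta)$. An ordinary user thus violates the last bound in (E3) with probability at most $e^{-(2-o(1))\nu\phi(4x)}=o(1/n)$. It satisfies $|X_i\cap X_v|\geq\nu+5\mu$ with probability at least $e^{-1.7\nu\phi(4x)}\geq n^{-0.95}$ for large $n$, and likewise for $w$. The ordinary users are independent, so (E3) follows.

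Assume (E1)--(E3), with $n$ large. Let $h'\geq h''$ be the two largest values of $h(i)$ among ordinary users, counted with multiplicity. Define
\[
c_v=\omega_v-1,\qquad c_w=\omega_w-1,\qquad c_i=\min\{h(i),h''\}-\theta\quad(i\text{ ordinary}),
\]
where $u_i=h(i)-c_i$ and $\theta=(k+1-h'-u_v-u_w)/(n-3)$. Then $k/(2n)\leq\theta\leq k/(n-3)<1$, and $u_i\geq\theta$ for all $i$. Both $c_v$ and $c_w$ are nonnegative and smaller than every ordinary $c_i$. Form the groups by adding users in order of decreasing $c_i$, with equal values entering together, and put $R_{\lambda(i)}=k-c_i$. Then $n_1\geq2$, the notation agrees with \eqref{eq:bu}, and the choice of $\theta$ gives $u_N=R_1+1$.

Condition \eqref{eq:star} now says that $\xi(T)\triangleq u_T-b(T)\leq1$ for all $T$. If $|T|\leq1$, then $\xi(T)=0$. For ordinary $i$, we have $\xi(\{i,v\})=|X_i\cap X_v|-c_v\leq1$, and likewise for $w$. By (E3), $\xi(\{v,w\})\leq1-3.5\mu$ and
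\[
\xi(\{i,v,w\})=|X_v\cap X_w|+|X_i\cap(X_v\cup X_w)|-c_v-c_w\leq2-\mu/2\leq1.
\]
Next suppose that $T$ contains two ordinary users and $|T|\leq\beta n/10$. Let $H$ be the sum of $h(i)$ over $T\cap\{v,w\}$. By (E1), $u_T\leq0.13k\beta+H$ and $c(T)\leq1.01k\beta$. Inclusion--exclusion on at most four users gives $h(T)\geq1.92k\beta+H$. Hence $\xi(T)<0$.

Finally, suppose $|T|>\beta n/10$, and put $S=N\setminus T$. Then $\xi(T)\leq1+k-h(T)-u_S$. If $|S|<\beta n/2$, then $h(T)=k$ by (E2). Otherwise $u_S\geq\beta k/4>t>k-h(T)$. In both cases $\xi(T)\leq1$, so $R$ satisfies \eqref{eq:regG}.

We have $a_v\neq a_w$, since a common maximizer would hold at least $2\nu+8.5\mu$ packets of $X_v\cup X_w$. The disjoint sets $\{a_v,v\}$ and $\{a_w,w\}$ both have $\xi=1$. Summing the bounds in \eqref{eq:first} over these two sets and the remaining singletons would give $R_1\leq u_N-2=R_1-1$. Thus $R$ is infeasible.
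\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:closed}]
All assertions below hold with probability tending to $1$. The instance is centered by Theorem~\ref{thm:main}, and $h(T)/K\to1-Q(T)$ for every $T$.

(a) Use the notation \eqref{eq:bu} for $R^*$. If $l>1$ and $R_l^*=R_{l-1}^*$, restricting $L$ does not change \eqref{eq:optG}. Otherwise take a maximizing $L$, a user $j$ attaining $G(L)$, and $T=(N\setminus L)+j$. The expression \eqref{eq:match} equals $R_1^*$, and it is at least $R_1^*$ for every other set containing $j$. For $i\in L-j$ and $i'\notin L$, comparison with $T+i$ and $T-i'$ gives
\[
\frac{u_i}{h(i)}\leq\frac{h(i|T)}{h(i)}<\frac{h(i'|T-i')}{h(i')}\leq\frac{u_{i'}}{h(i')}.
\]
The middle inequality holds because its sides tend to $Q(T)<Q(T-i')$. Hence $c_i\geq0$ and $c_i/h(i)>c_{i'}/h(i')$. If $\lambda(i)=\lambda(i')$, this implies $h(i)<h(i')$. So $L$ has the stated form.

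The number $C_l$ is the value of \eqref{eq:optG} for the one-round problem on $N_l$. There, any user outside a maximizing $S$ can serve as $j$. If there are at least two such users, the preceding argument shows that $S$ is an initial segment. If there is only one, then $F_l(S)=\sum_{i\in N_l}|\overline X_i^{(l)}|$, whichever user is omitted.

(b) Let $q=1-p$ and $z(s)=q^{n-s}-q^n$. Then $G(L)/K\to s\,z(n-1)+z(s)$ for $|L|=s+1$. Let $\hat z$ interpolate the strictly convex function $z$ linearly between the points $0,n_1-1,\dots,n_\ell-1$, with slopes $y_1<\dots<y_\ell$. The vector $R$ given by \eqref{eq:eqG} satisfies $R_l/K\to z(n-1)+y_l$, so it is increasing. Moreover,
\[
\frac1K\Big(\sum_{i\in L}R_{\lambda(i)}-R_1-G(L)\Big)\to\sum_{i\in L}y_{\lambda(i)}-y_1-z(s)\geq\hat z(s)-z(s)\geq0.
\]
For $|L|\geq2$, the limit is positive unless $L$ is one of the groups. For each group, \eqref{eq:regG} holds with equality by the definition of $R$. Thus $R$ is feasible, and these equalities show that it is lexicographically least.

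Applying this argument with one round to $N_l$ gives $C_l=\sum_{i\in N_l}|\overline X_i^{(l)}|/(n_l-1)$. Hence
\[
\frac{h(N_l)-C_l}{K}\to p-p\,\frac{q+q^2+\dots+q^{n_l-1}}{n_l-1},
\]
which is strictly increasing in $l$. By \eqref{eq:optL}, the SLO optimum satisfies $h(N_l)-R_l^*=\min_{m\leq l}(h(N_m)-C_m)$. The minimum is attained at $m=1$, which proves \eqref{eq:eqL}.
\end{IEEEproof}

\end{document}
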